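# The fastest convergence rate, up to logarithms, of the kernel bivariate distribution function estimator for stationary NSD sequences

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We ask how fast negative superadditive dependence (NSD) allows the usual estimators of $F_k(x,y)=P(X_1\le x,X_{k+1}\le y)$ to converge. For each integer $m\ge2$ and each marginal law, we construct a strictly stationary NSD sequence with the following property. At every lag $k$ not divisible by $m$, the centered histogram and kernel estimators are almost surely $O(n^{-1}\log^{13}n)$, uniformly over the plane. For continuous marginals and bandwidths tending to zero, we prove two lower bounds on the maximal variance. The first shows that no stationary NSD sequence improves the power of $n$. The second shows that a stationary negatively associated sequence can beat the rate $n^{-1/2}$ at only finitely many lags.

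**KEYWORDS** Bivariate distribution function; discrepancy; kernel estimation; negative association; negative superadditive dependence

**MSC** Primary 62G20; Secondary 60E15, 11K38

## 1. Introduction

The law of the lagged pair $(X_1,X_{k+1})$ is a basic summary of a stationary sequence. Its estimation under positive or negative association was studied by Azevedo and Oliveira (2000), Henriques and Oliveira (2003) and Jabbari (2009). Kheyri et al. (2020) considered the following notion of Hu (2000).

A function $\phi$ is superadditive if $\phi(\mathbf x\vee\mathbf y)+\phi(\mathbf x\wedge\mathbf y)\ge\phi(\mathbf x)+\phi(\mathbf y)$. For smooth $\phi$, this means that all mixed second derivatives are nonnegative. A sequence is NSD if

$$E\phi(X_1,\dots,X_n)\le E\phi(X_1^*,\dots,X_n^*)\tag{1.1}$$

for all $n$ and all superadditive $\phi$ for which both sides exist. Here the $X_i^*$ are independent, and $X_i^*$ has the law of $X_i$. A sequence is negatively associated (NA) if nondecreasing functions of disjoint sets of coordinates have nonpositive covariance. NA implies NSD (Christofides and Vaggelatou 2004).

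The histogram and kernel estimators of $F_k$ are

$$\tilde F_k(x,y)=\frac1{n-k}\sum_{i=1}^{n-k}\mathbf 1(X_i\le x,X_{i+k}\le y),\qquad \hat F_k(x,y)=\frac1{n-k}\sum_{i=1}^{n-k}U\Big(\frac{x-X_i}{h_n},\frac{y-X_{i+k}}{h_n}\Big),$$

where $U$ is a bivariate distribution function. They are related by

$$\hat F_k(x,y)=\int\tilde F_k(x-h_nr,\,y-h_ns)\,dU(r,s),\tag{1.2}$$

so we regard $\tilde F_k$ as the case $h_n=0$.

Kheyri et al. (2020) state the uniform rate $h_n^2\sqrt{\log n/n}$ for $\hat F_k-E\hat F_k$. At the usual bandwidths this is much faster than $n^{-1/2}$. However, their assumption A4 requires each summand to lie within $Ch_n^2$ of its mean. For a continuous marginal this cannot hold throughout the plane as $h_n\to0$, because the summands approach indicators. Their statement nevertheless raises a natural question: *can NSD make this estimator converge faster than $n^{-1/2}$, and if so, how much faster?*

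We show that, at any given lag, the best rate over stationary NSD sequences with a continuous marginal is $1/n$ up to logarithms. One sequence attains it at all lags not divisible by a prescribed $m\ge2$, and hence at any prescribed finite set of lags (Propositions 3.1 and 4.1). For a stationary NA sequence with a continuous marginal, the maximal variance is at least of order $1/n$ at every large lag (Proposition 4.2). Both lower bounds assume $h_n\to0$.

The closest earlier work is in discrepancy theory. Levin (1999) constructed deterministic sequences whose overlapping tuples have low discrepancy. Lemieux (2018) and Gnewuch and Hebbinghaus (2021) used negative dependence of finite point sets to show that they perform at least as well as independent samples. Frommer and Hanke (2026) and Björklund (2026) study suppressed fluctuations of pair and pattern counts in point processes. We know of no earlier stationary NSD sequence with a continuous marginal whose lagged estimator beats $n^{-1/2}$ uniformly.

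Our construction borrows two ideas. One is repeated antithetic stratification, as in Craiu and Meng (2005). The other is feedback on the signs of Haar coefficients, due to Dwivedi et al. (2019). Their feedback changes the conditional law of the next point as a nonmonotone function of the past, which need not preserve (1.1). Ours acts only on the *positions* of observations, and a specially shaped stratification tree keeps it compatible with (1.1) in the tails.

Section 2 builds the sequence and verifies NSD. Section 3 proves the convergence rate. Section 4 treats the mean square error (MSE) and the lower bounds.

## 2. An NSD construction

Fix $m\ge2$, and call a positive integer *admissible* if it is not divisible by $m$. Put

$$b=100m,\quad b_k=2^kb,\quad p=\frac1{13b},\quad Q_d=b(d+1)^2,\quad w_\ell=\frac{(\ell+1)^{-3}}{\zeta(3)}\quad(\ell\ge0).$$

Let $\lambda$ be the uniform law on $(0,1]$, and let $\sigma$ be the signed measure with density $1-2x$, so that $\sigma(0,x]=x(1-x)$. A dyadic interval $I\subseteq(0,1]$ of *level* $\ell(I)$ has length $|I|=2^{-\ell(I)}$ and uniform law $\lambda_I$. Its Haar function $H_I$ is $1$ on its left half, $-1$ on its right half and $0$ elsewhere. We write $\nu(f)=\int f\,d\nu$.

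**Lemma 2.1** (Müller and Scarsini 2000; Denuit and Müller 2002). *It suffices to verify (1.1) for smooth superadditive functions. NSD is preserved under weak limits.*

Each index $i\ge1$, called a *site*, will carry a law that is gradually refined by antithetic choices. These choices balance the marginal counts. Occasional steering steps balance the pair counts.

### 2.1. Trees

We use infinite binary trees. A node $v$, of depth $|v|$, carries an absolutely continuous probability law $\nu_v$. The laws of its two children are stochastically ordered and have average $\nu_v$. In the *median tree* of a law, children are always obtained by conditioning below and above the median. The two *auxiliary trees* are the median trees of $\lambda+\sigma$ and $\lambda-\sigma$.

The *main tree* has root law $\lambda$. Its right subtree is the image of its left subtree under $x\mapsto1-x$. To describe the left subtree, put, for $j\ge1$,

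$$W_j=(0,2^{-j}],\qquad \rho_j=\frac1j\sum_{i=1}^j\lambda_{W_i},\qquad \rho_j'=2\rho_j-\rho_{j+1}=\frac{(j+2)\rho_j-\lambda_{W_{j+1}}}{j+1}.$$

The density of $\rho_j$ on $W_j$ is $(2^{j+1}-2)/j$. It follows that

$$\frac{\lambda_{W_j}}{j(j+1)}\le\rho_j'\le\frac{j+2}{j+1}\rho_j\tag{2.1}$$

as measures. Also, $\rho_{j+1}$ and $\lambda_{W_j}$ are stochastically smaller than $\rho_j$, which is stochastically smaller than $\rho_j'$.

The left child of the root carries $\rho_1$, and the children of $\rho_j$ carry $\rho_{j+1}$ and $\rho_j'$. From $\rho_j'$ there starts a path of length $r_j=\lceil\log_2(j(j+1))\rceil$ with laws

$$\rho_j'+\frac{2^r-1}{2^{r_j}-1}(\lambda_{W_j}-\rho_j'),\qquad r=0,\dots,r_j.$$

For $r<r_j$, the child off the path carries $(2^{r_j}\rho_j'-\lambda_{W_j})/(2^{r_j}-1)$, which is a probability law by (2.1). Median trees are attached at these children and at the end of the path.

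Each dyadic $I$ has a designated node $v_I$ with law $\lambda_I$. For $I=(0,1]$ it is the root, and for $I=W_j$ it is the end of the $j$th path. For $I\subseteq W_j\setminus W_{j+1}$ it lies in the median tree below $v_{W_j}$. The remaining intervals are handled by reflection. With $\pi_I=2^{-|v_I|}$, we have

$$\frac{|I|}{4(\ell(I)+1)^2}\le\pi_I\le|I|.\tag{2.2}$$

### 2.2. Quadruples

For admissible $k$, a *quadruple of type $k$* consists of two *couples* of sites,

$$\{a,\ a+m\}\quad\text{and}\quad\{a+m+k,\ a+2m+k\}.$$

The two middle sites are *inner*. A *cross pair* $e$ contains one site from each couple. The four cross pairs have lengths $k,k+m,k+m,k+2m$, and we give them signs $\epsilon_e=1,-1,-1,1$, respectively.

Reserve the sites congruent to $1,\dots,m$ modulo $b$. For successive admissible $k$, choose $a_k\in[b_k,2b_k)$ and place quadruples of type $k$ at $a=a_k,a_k+b_k,a_k+2b_k,\dots$. We choose $a_k$ so that they avoid the reserved sites and all earlier quadruples. This is possible because those sites lie in a $b_k$-periodic set of density at most $1/100+4/b<1/4$. From now on, only these quadruples are considered. Put

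$$c_k=\frac{1-p}4\Big(\frac1{b_k}+\frac2{b_{k-m}}+\frac1{b_{k-2m}}\Big).$$

Here and below, terms with a nonpositive lag or type are omitted.

### 2.3. Dynamics

Each residue class modulo $m$ has its own copy of the three trees, and sites enter only the trees of their own class. The law $\mu_i^t$ of site $i$ after step $t$ is the law of the node it occupies. Before the site enters a tree, its law is $\lambda$. All trees are empty at time $0$, and $\mathcal F_t$ denotes the history through step $t$.

A *split* takes two sites at one node and sends one to each child, in an order decided by a fair coin. The feedback uses

$$M_{k,I,J}(t)=\sum_{i\ge1}\mu_i^t(H_I)\mu_{i+k}^t(H_J)+c_kt\,\sigma(H_I)\sigma(H_J),\qquad T_{k,I,J}=\sum_{r\ge0}(r+1)M_{k-rm,I,J}.$$

Both sums have finitely many nonzero terms, and

$$M_{k,I,J}=T_{k,I,J}-2T_{k-m,I,J}+T_{k-2m,I,J}.\tag{2.3}$$

At step $t$, if site $t$ belongs to no quadruple, it enters the root of its main tree. If $t$ is the first site of a quadruple of type $k$, all four sites enter in one of the following two ways. Otherwise no site enters.

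*Antithetic step, with probability $1-p$.* Choose a cross pair uniformly. Its sites enter auxiliary roots with laws $\lambda+\sigma$ and $\lambda-\sigma$, in random order. The other two sites enter their main roots.

*Steering step, with probability $p$.* Independently for each couple, draw a level $\ell$ with probability $w_\ell$ and start a *probe* at the main root. The probe is one of the two sites of the couple, but we do not yet decide which. It is repeatedly split with the smallest site at its current node, for as long as that node

- was occupied at time $t-1$, and
- lies on the path from the root to some $v_I$ with $\ell(I)=\ell$, endpoints included.

Let $u$ and $u'$ be the final nodes of the first and second probes. A probe *hits* $I$ if $I$ has the drawn level and the probe ends at a child of $v_I$. If the probes hit $I$ and $J$, respectively, set

$$\theta=-\operatorname{sgn}\big(T_{k,I,J}(t-1)\big)\,\nu_u(H_I)\,\nu_{u'}(H_J).$$

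Otherwise set $\theta=0$. Draw $(\xi,\xi')\in\{-1,1\}^2$ with probabilities $(1+\theta\xi\xi')/4$. Each probe is declared to be the inner site of its couple if its sign is $1$, and the outer site otherwise. The two remaining sites then enter their main roots.

Every step ends with *overflow splits*. While some node of depth $d$ holds more than $Q_d$ sites, its two smallest sites are split, with nodes taken in a fixed order. This terminates, because a node of depth $d$ receives at most a fraction $2^{-d}$ of the sites that have entered its tree.

All these operations preserve the identity

$$\sum_i(\mu_i^t-\lambda)=0.\tag{2.4}$$

Finally, fix a horizon $N$. Given $\mathcal F_{2N}$, draw independent variables $X_i$ with laws $\mu_i^{2N}$.

**Proposition 2.1.** *The sequence $(X_i)$ is NSD and has uniform marginals.*

*Proof.* Let $\phi$ be a smooth superadditive function of finitely many coordinates, and put $\Phi(t)=\int\phi\,d\bigotimes_i\mu_i^t$. We show that $\Phi$ is a supermartingale. Applied to functions of one variable and their negatives, this gives the marginals. Lemma 2.1 then gives NSD.

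For signed measures $\eta,\eta'$ of total mass zero, integration by parts gives

$$\iint g\,d\eta\,d\eta'=\iint\eta(0,x]\,\eta'(0,y]\,\partial_1\partial_2g(x,y)\,dx\,dy.\tag{2.5}$$

Consider a split whose children have laws $\nu_v\pm\eta$. On average it replaces $\nu_v\otimes\nu_v$ by $\nu_v\otimes\nu_v-\eta\otimes\eta$. Since $\eta(0,x]$ has constant sign, a split cannot increase $\Phi$ in conditional mean.

Now let $t$ be the first site of a quadruple, and condition on $\mathcal F_{t-1}$. For a cross pair $e$, let $\phi_e(x,y)\ge0$ be the mixed derivative of $\phi$ in the coordinates of $e$, integrated against the laws at time $t-1$ in all other coordinates. Put

$$G=\sum_e\iint x(1-x)\,y(1-y)\,\phi_e(x,y)\,dx\,dy.$$

By (2.5), an antithetic step changes $\Phi$ by $-G/4$ in mean.

If $\theta$ were identically zero, the signs $\xi,\xi'$ could be drawn first. A steering step would then be a succession of ordinary splits, with nonpositive mean change. Given the probes, the actual value of $\theta$ adds

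$$\frac\theta4\sum_e\epsilon_e\iint\big(\nu_u(0,x]-x\big)\big(\nu_{u'}(0,y]-y\big)\,\phi_e^{u,u'}(x,y)\,dx\,dy.\tag{2.6}$$

Here $\phi_e^{u,u'}$ is defined like $\phi_e$, but with the new laws of the sites that were split with the probes. We must control the effect of moving these partners.

Consider one probe. Let $\Pi$ be the product of the laws of the sites in its tree at time $t-1$. Let $\Pi_v$ be the product for the same sites when the probe reaches $v$. We claim that, as measures,

$$E\big[\mathbf 1_{\rm hit}\,|\nu_u(0,x]-x|\;\Pi_u\big]\le20\,x(1-x)\,\Pi.\tag{2.7}$$

By symmetry, assume $x\le1/2$. Condition on the level $\ell$. Each split changes only one factor of the product, so $\Pi_v$ is a martingale along the path of the probe. In particular, $E\Pi_u=\Pi$.

Let $\mathcal R_j$ be the event that the probe reaches $v_{W_j}$. Its probability is at most $2^{-j-1-r_j}$. On this event, the partner at $\rho_i$ moves to $\rho_i'$ for each $i<j$. Each of the other $2+r_j$ partners on the way has its density at most doubled. By (2.1),

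$$E[\mathbf 1_{\mathcal R_j}\Pi_u]\le2^{-j-1-r_j}\,2^{2+r_j}\prod_{i=1}^{j-1}\frac{i+2}{i+1}\;\Pi=(j+1)2^{-j}\,\Pi.$$

For $\ell\ge1$,

$$\mathbf 1_{\rm hit}\,\nu_u(0,x]\le2^{\ell+1}x\,\mathbf 1_{\mathcal R_\ell}+\sum_{j<\ell:\ 2^{-j}<2x}\mathbf 1_{\mathcal R_j}.$$

Hence $E[\mathbf 1_{\rm hit}\nu_u(0,x]\,\Pi_u]\le6(\ell+1)x\,\Pi$. This also holds for $\ell=0$, where $\nu_u\le2\lambda$. Since $\sum_\ell(\ell+1)w_\ell<3/2$, the left side of (2.7) is at most $(9x+x)\Pi$. This proves the claim.

The two probes are independent and move in different trees. Thus (2.7) bounds the mean of (2.6) by $100G$. The total mean change of $\Phi$ is at most $100pG-(1-p)G/4\le0$. □

## 3. A nearly optimal convergence rate

Fix an admissible $k$, an integer $n>k$ and a number $\alpha\ge3$. Let $N\ge n$ and $D=\lceil\log_2n\rceil$. The intervals $I,J$ have levels below $D$. Constants $c,C>0$, and those implicit in $O(\cdot)$, depend only on $m,k,\alpha$. For $0\le s<t\le2N$, write $\Lambda=(t-s)|I||J|$ and

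$$S_k(s,t)=\sum_{s<i\le t-k}H_I(X_i)H_J(X_{i+k})+c_k(t-s)\sigma(H_I)\sigma(H_J).$$

A quadruple with first site $a$ is *$(I,J)$-open* if two paths are fully occupied at time $a-1$: the path from the root to $v_I$ in the main tree of its first couple, and the path to $v_J$ in that of its second couple. Let $\mathcal O(s,t)$ be the set of first sites in $(s,t]$ of $(I,J)$-open quadruples of type $k$.

The next three lemmas show that steering is often possible, that it produces a restoring drift, and that $M_{k,I,J}$ tracks the actual pair counts.

**Lemma 3.1.** *For $z\ge1$, with probability at least $1-e^{-z}$,*

$$|I||J|\,\#\mathcal O(s,t)\ge c\Lambda-CzD^4.$$

*Proof.* Consider a node $v$ of depth $d$ in a main tree. Let $g_v(t)$ count the sites that have reached it by time $t$, and let $o_v(t)\le Q_d$ count those still there. Each child of $v$ has been reached by $(g_v-o_v)/2$ sites. Iterating gives

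$$0\le2^{-d}g_{\rm root}-g_v\le Q_{d-1},\qquad Q_{-1}=0.$$

Because of the reserved sites, $v$ therefore receives at least $2^{-d}L/b-1-Q_{d-1}$ sites in any $L$ consecutive steps.

Fix $t_0<t_1$ and suppose $o_v(t_1)=0$. Let $t'$ be the last step in $(t_0,t_1]$ with an overflow split at $v$, so that $o_v(t')\ge Q_d-1$. If there is no such step, let $t'=t_0$. During $(t',t_1]$, sites leave $v$ only in splits involving probes. The number $V$ of probe visits to $v$ in this period thus satisfies

$$2V\ge2^{-d}(t_1-t')/b+o_v(t')-Q_{d-1}-1.$$

At each step, a probe visits $v$ with conditional probability at most $p2^{-d}$. For a fixed interval of length $L$ after $t_0$, this gives $E[e^{2V}\mid\mathcal F_{t_0}]\le\exp(2^{-d}L/(2b))$. Markov's inequality and summation over $t'$ yield

$$P\big(o_v(t_1)=0\mid\mathcal F_{t_0}\big)\le2^{d+1}b\,e^{2-b(2d+1)}+\exp\Big(1+Q_{d-1}-\frac{t_1-t_0}{2^{d+1}b}\Big).$$

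Let $d^*=\max(|v_I|,|v_J|)$ and $B_0=4bQ_{d^*}2^{d^*}$. If $t_1-t_0\ge B_0$, these bounds sum over $d\le d^*$ to less than $1/4$. Hence a quadruple starting after $t_0+B_0$ is $(I,J)$-open with conditional probability at least $1/2$.

Put $B=2B_0+8b_k$. The count $Z=\#\mathcal O(t_0,t_0+B)$ lies in $[0,B]$ and has conditional mean at least $B/(4b_k)$. Therefore $E[e^{-Z/B}\mid\mathcal F_{t_0}]\le e^{-1/(8b_k)}$. Applying this to consecutive blocks shows that, with probability at least $1-e^{-z}$,

$$\#\mathcal O(s,t)\ge\frac B{8b_k}\Big\lfloor\frac{t-s}B\Big\rfloor-Bz.$$

Finally, $B\le CD^4/(|I||J|)$ by (2.2). □

Put $\chi_{I,J}=\frac p4w_{\ell(I)}w_{\ell(J)}\pi_I\pi_J$. By (2.2),

$$\chi_{I,J}\ge c|I||J|D^{-10}.\tag{3.1}$$

**Lemma 3.2.** *For $z\ge1$, with probability at least $1-2e^{-z}$,*

$$\Big|\sum_{r\ge0}(r+1)S_{k-rm}(s,t)+\chi_{I,J}\sum_{a\in\mathcal O(s,t)}\operatorname{sgn}T_{k,I,J}(a-1)\Big|\le C\big(\sqrt{z\Lambda}+z\big).$$

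*Proof.* Refine the filtration into moves of four kinds:

(a) choosing the kind of step, together with the probe levels or the antithetic pair and its order;

(b) performing one split;

(c) drawing $(\xi,\xi')$;

(d) drawing one $X_i$.

While an undeclared probe is at $v$, assign the law $(\lambda+\nu_v)/2$ to both sites of its couple. Once $X_i$ is drawn, assign site $i$ the point mass at $X_i$. Each move then affects at most four sites, known beforehand, and changes each of their laws by a martingale increment.

A split affects only one residue class. Hence two sites at admissible distance are affected by the same move only if they form a cross pair and the move is of kind (a) or (c). At all other moves, the product of their laws is a martingale. That product is therefore the conditional law of their final values. For a cross pair this holds from the end of its quadruple's step, and for any other pair at admissible distance it holds at all times.

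If the path to $v_I$ is occupied, then $E[\mathbf 1_{{\rm hit}\ I}\,\nu_u(H_I)(\nu_u-\lambda)]$ has density $w_{\ell(I)}\pi_IH_I/|I|$. Otherwise it vanishes. So a cross pair $e$ of a type $j$ quadruple with first site $a$ has, given $\mathcal F_{a-1}$, the density

$$1-\frac{1-p}4(1-2x)(1-2y)-\epsilon_e\sum_{I',J'}\chi_{I',J'}\operatorname{sgn}\big(T_{j,I',J'}(a-1)\big)\frac{H_{I'}(x)H_{J'}(y)}{|I'||J'|}.\tag{3.2}$$

The sum runs over all dyadic $I',J'$ for which the quadruple is open. By (2.2), this density is at most $2$.

Consider the pairs $e=(i,i')$ in $(s,t]$ with $i'-i=k-rm>0$ and $r\ge0$. Put $Y_e=(r+1)H_I(X_i)H_J(X_{i'})$. Say that a cross pair is *born* just before its quadruple's step, and that any other pair is born at time $0$. Let $E_e$ denote conditional expectation at birth. Then

$$|Y_e|\le k,\qquad E_eY_e^2\le2k^2|I||J|.$$

A move changes the conditional laws of at most $q=8k+4$ pairs already born. These are the pairs meeting an affected site and the cross pairs of the current quadruple. By Hölder's inequality,

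$$\prod_{e\text{ born}}\left(\frac{E[\exp(q\gamma Y_e)\mid\text{moves so far}]}{E_e\exp(q\gamma Y_e)}\right)^{1/q}$$

is a supermartingale. For $|\gamma|\le1/(qk)$, we have $\log E_e\exp(q\gamma Y_e)\le q\gamma E_eY_e+2q^2\gamma^2k^2|I||J|$. Hence

$$E\exp\Big(\gamma\sum_e(Y_e-E_eY_e)\Big)\le\exp(C\gamma^2\Lambda).$$

Optimizing Markov's inequality gives $|\sum_e(Y_e-E_eY_e)|\le C(\sqrt{z\Lambda}+z)$ with the stated probability.

It remains to compute $\sum_eE_eY_e$. Only cross pairs of quadruples of types $j\le k$ contribute, and only $O(1)$ such quadruples are cut by the ends of $(s,t]$. By the definition of $c_k$, the second term of (3.2) cancels the centering terms in the $S_{k-rm}$, up to $O(1)$.

In the third term, orthogonality leaves only $(I',J')=(I,J)$. The signs $\epsilon_e$ take the second difference of the weights $r+1$, extended by zero to the other lengths, at $j,j+m,j+2m$. This difference is $1$ for $j=k$ and $0$ otherwise. The lemma follows. □

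Call a node $v$ *unresolved* for $x$ if $0<\nu_v(0,x]<1$. Put $K(L)=\lceil\alpha\log_2(nL)\rceil$. Call a time $t\in[1,2N]$ *calm* if both of the following hold for every $1\le L\le t$:

- During the steps in $(t-L,t]$, no site reaches a node of depth $K(L)$ that is unresolved for a point of $2^{-D}\mathbb Z$.
- The interval $(t-L,t]$ contains no site lying in the convex hull of a quadruple of type greater than $K(L)$.

**Lemma 3.3.** *In every realization, at most $CNn^{2-\alpha}$ times are not calm. If $t$ is calm, $0\le s<t$ and $K=K(t-s)$, then almost surely*

$$M_{k,I,J}(t)-M_{k,I,J}(s)=S_k(s,t)+O(K^5),\qquad \sum_{s<i\le t}H_I(X_i)=O(K^5).\tag{3.3}$$

*Proof.* For a given $x$, a median tree has at most one unresolved node at each depth. Up to depth $d$, our trees contain $O((d+1)^2)$ attached median trees and $O((d+1)^2)$ other nodes. So $O((d+1)^2)$ nodes of depth $d$ are unresolved for $x$.

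A node of depth $K$ is reached at most $8N2^{-K}$ times by time $2N$. At most $2N/b_j$ quadruples of type $j$ start by then. The number of times that are not calm is therefore at most

$$CNn\sum_{L\ge1}L\,K(L)^2\,2^{-K(L)}\le CNn^{2-\alpha}.$$

Now call a node *relevant* if it is unresolved for an endpoint or midpoint of $I$ or $J$. At any other node, $H_I$ and $H_J$ are almost surely constant. Ancestors of relevant nodes are relevant. A split at a node requires an arrival there in the same step, and hence a split at its parent if it has one. Calmness thus excludes all arrivals and splits at relevant nodes of depth at least $K$ during $(s,t]$.

Discard the sites that occupy relevant nodes of depth below $K$ at time $s$ or time $t$. There are $O(\sum_{d<K}(d+1)^2Q_d)=O(K^5)$ of them. Discard also the $O(K)$ sites in quadruples whose convex hull contains $\{s,s+1\}$ or $\{t,t+1\}$. For each remaining site and $f\in\{H_I,H_J\}$,

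- if $i\in(s,t]$, then $\mu_i^s(f)=0$ and $\mu_i^t(f)=f(X_i)$;
- if $i\notin(s,t]$, then $\mu_i^t(f)=\mu_i^s(f)$.

At most $2k$ pairs of length $k$ have exactly one site in $(s,t]$. This proves the first formula in (3.3). The second follows from (2.4). □

**Proposition 3.1.** *Let $m\ge2$ and let $F$ be any distribution function. There is a strictly stationary NSD sequence with marginal $F$ such that, for every $k$ not divisible by $m$,*

$$F_k(x,y)=F(x)F(y)\big[1-c_k(1-F(x))(1-F(y))\big].\tag{3.4}$$

*For each such $k$ and each $\beta>0$, there is a constant $C=C(m,k,\beta)$ with*

$$P\Big(\sup_{x,y}|\tilde F_k(x,y)-F_k(x,y)|>\frac{C\log^{13}n}n\Big)\le Cn^{-\beta}\qquad(n>k).\tag{3.5}$$

*The same bound holds for $\sup_{x,y}|\hat F_k-E\hat F_k|$, for every kernel $U$ and every bandwidth. Both suprema are almost surely $O(n^{-1}\log^{13}n)$.*

*Proof.* For fixed $t\le2N$, let $\mathcal G_t$ be the event that the bounds of Lemmas 3.1 and 3.2 hold with $z=K(t-s)$ for all $s<t$, all $I,J$ and all admissible lags up to $k$. A union bound gives $P(\mathcal G_t^c)\le Cn^{2-\alpha}$.

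Suppose that $\mathcal G_t$ occurs and $t$ is calm. Write $T=T_{k,I,J}$ and assume $T(t)>0$. Since $T(0)=0$, there is a last time $s<t$ with $T(s)\le0$. All signs in Lemma 3.2, except possibly the one with $a=s+1$, then equal $1$. The three lemmas and (3.1) give, with $K=K(t-s)$,

$$T(t)\le T(t)-T(s)\le C\sqrt{K\Lambda}+CK^5-c\Lambda D^{-10}.$$

Write $\Lambda=D^{21}y$. Since $t-s\le4^D\Lambda$, we have $K\le CD\log(2+y)$. The right side is therefore at most

$$D^{11}\Big(C\sqrt{y\log(2+y)}+C\log^5(2+y)-cy\Big),$$

and the bracket is bounded above for $y\ge0$. The case $T(t)<0$ is symmetric, and the same argument applies to the smaller admissible lags. By (2.3),

$$|M_{k,I,J}(t)|\le CD^{11}.\tag{3.6}$$

Let $\tau$ be uniform on $\{1,\dots,N\}$ and independent of the construction. With probability at least $1-Cn^{2-\alpha}$, both $\tau$ and $\tau+n$ are calm and $\mathcal G_\tau\cap\mathcal G_{\tau+n}$ occurs. On this event, consider the signed measure

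$$\eta=\sum_{i=1}^{n-k}\delta_{(X_{\tau+i},X_{\tau+i+k})}-(n-k)(\lambda\otimes\lambda-c_k\,\sigma\otimes\sigma).$$

By (3.3) and (3.6), $|\eta(f\otimes g)|\le CD^{11}$ whenever each of $f,g$ is the constant $1$ or a Haar function of level below $D$.

For $x\in2^{-D}\mathbb Z\cap[0,1]$, the function $\mathbf 1_{(0,x]}$ is a combination of at most $D+1$ such functions, with coefficients bounded by $1$. Passing from grid points to arbitrary points by monotonicity costs at most $2n2^{-D}\le2$. Thus

$$P\Big(\sup_{x,y}\big|\eta\big((0,x]\times(0,y]\big)\big|>CD^{13}\Big)\le Cn^{2-\alpha},\tag{3.7}$$

uniformly in $N\ge n$.

The law of $(X_{\tau+i})_{i\ge1}$ is a mixture of NSD laws with the same marginals, so it is NSD. It does not depend on $n$, $k$ or $\alpha$, and a shift changes it by at most $1/N$ in total variation. Take a subsequential weak limit on $[0,1]^{\mathbb N}$ as $N\to\infty$. The limit is strictly stationary and NSD, with uniform marginals.

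The supremum in (3.7) is a continuous function of the sample, because the centering distribution function is Lipschitz. Hence (3.7) holds for the limit, for all $n$, admissible $k$ and $\alpha$. Dividing by $n-k$, taking expectations and letting $n\to\infty$ identifies its lag $k$ law as $\lambda\otimes\lambda-c_k\,\sigma\otimes\sigma$.

Now apply the quantile function of $F$ to each coordinate. This nondecreasing map preserves NSD and gives (3.4) and (3.5). By (1.2), $\sup|\hat F_k-E\hat F_k|\le\sup|\tilde F_k-F_k|$. The almost sure statement follows from the Borel–Cantelli lemma. □

**Remark 1.** For the histogram estimator, some logarithm is unavoidable. Schmidt (1972) proved that the empirical distribution function of any sequence in $[0,1]$ differs from the uniform one by at least $c\log n/n$ for infinitely many $n$. For continuous $F$, apply this to $F(X_i)$ and let $y\to\infty$.

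## 4. The mean square error

The lower bounds use the following assumptions.

**B1** The sequence $\{X_i\}$ is strictly stationary and NSD, with continuous marginal $F$.

**B2** $U$ is a bivariate distribution function and $0\le h_n\to0$.

We extend the sequence to all integer indices and write $V_{n,k}=\sup_{x,y}\operatorname{Var}\hat F_k(x,y)$. The covariance arguments in the next lemma go back to Newman (1984).

**Lemma 4.1.** *Assume B1. Let $f:\mathbb R\to[0,1]$ be monotone, $Y_i=f(X_i)$ and $\gamma_j=\operatorname{Cov}(Y_0,Y_j)$. Then*

$$\sum_{j\ne0}|\gamma_j|\le\gamma_0,\qquad \operatorname{Var}\sum_{i=1}^nY_i\ge\gamma_0.\tag{4.1}$$

*If the sequence is NA, and $A,B$ are finite lists of indices with no index in common, then*

$$\Big|\operatorname{Cov}\Big(\prod_{i\in A}Y_i,\prod_{j\in B}Y_j\Big)\Big|\le\sum_{i\in A}\sum_{j\in B}|\gamma_{i-j}|.\tag{4.2}$$

*Proof.* NSD gives $\gamma_j\le0$ for $j\ne0$. The variance in (4.1) equals $n\gamma_0-2\sum_{j=1}^{n-1}(n-j)|\gamma_j|$. It is nonnegative for every $n$, which gives the first bound. It is then at least $n\gamma_0-(n-1)\gamma_0$, which gives the second.

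Let $P_A$ and $S_A$ be the product and the sum of the $Y_i$ over $A$. Both $P_A$ and $S_A-P_A$ are nondecreasing in the $Y_i$, and likewise for $B$. By NA,

$$\operatorname{Cov}(S_A,S_B)\le\operatorname{Cov}(P_A,S_B)\le\operatorname{Cov}(P_A,P_B)\le0.\qquad□$$

**Proposition 4.1.** *(i) Under B1 and B2, $\liminf_nn^2V_{n,k}\ge1/4$ for every $k$.*

*(ii) Suppose that $F$ has bounded continuous first and second derivatives, and that $U$ has mean zero and finite second moments. For the sequence of Proposition 3.1 and $k$ not divisible by $m$,*

$$\sup_{x,y}\operatorname{MSE}\big(\hat F_k(x,y)\big)=O\big(h_n^4+n^{-2}\log^{26}n\big).$$

*Proof.* (i) Take $x$ with $F(x)=1/2$ and let $y\to\infty$. The summands of $\hat F_k$ become a monotone function of $X_i$ alone, whose variance tends to $1/4$ as $h_n\to0$. Apply (4.1).

(ii) The variance bound follows from the kernel version of (3.5) with $\beta=2$. By (3.4), $F_k$ has bounded second derivatives. Taylor's formula and (1.2) then give a bias of order $O(h_n^2)$, uniformly. □

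Thus any bandwidth $h_n=O(n^{-1/2})$ attains the optimal MSE order $n^{-2}$, up to logarithms, in the setting of (ii). When $F$ and $U$ are standard normal, the choice $h_n=n^{-1/3}$ recommended by Kheyri et al. (2020) has maximal squared bias of order $n^{-4/3}$. For this sequence it is worse than no smoothing by a power of $n$. We make no claim that the sequence satisfies their smoothness assumption on four-dimensional distributions.

The last result shows that the sequence of Proposition 3.1 has no NA counterpart. Its proof is a large-lag form of Bartlett's (1946) variance formula.

**Proposition 4.2.** *If B1 and B2 hold and the sequence is NA, then*

$$\liminf_{k\to\infty}\ \liminf_{n\to\infty}\ nV_{n,k}\ge\frac1{16}.$$

*Proof.* Let $\omega$ be an absolutely continuous probability law, and put $Y_i=\omega[X_i,\infty)$. Then

$$\int\tilde F_k\,d(\omega\otimes\omega)=\frac1{n-k}\sum_{i=1}^{n-k}Y_iY_{i+k}.$$

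By (1.2), $\int\hat F_k\,d(\omega\otimes\omega)=\int\tilde F_k\,d\omega_n$, where $\omega_n$ is a mixture of translates of $\omega\otimes\omega$. Continuity of translation in $L^1$ gives $\omega_n\to\omega\otimes\omega$ in total variation.

NA also gives $\operatorname{Var}\tilde F_k(x,y)\le3/(4(n-k))$, since each pair $(i,i+k)$ overlaps at most two others. Minkowski's inequality now yields

$$\liminf_nnV_{n,k}\ge\sum_{j\in\mathbb Z}\Gamma_k(j),\qquad \Gamma_k(j)=\operatorname{Cov}(Y_0Y_k,\,Y_jY_{j+k}).$$

The series converges absolutely because, by (4.2),

$$|\Gamma_k(j)|\le2|\gamma_j|+|\gamma_{j-k}|+|\gamma_{j+k}|\qquad(j\ne0,\pm k).\tag{4.3}$$

Let $\mu=EY_0$. By (4.2), expectations of products over widely separated groups of indices factorize asymptotically. For fixed $j$, as $k\to\infty$,

$$\Gamma_k(j)\to\gamma_j^2+2\mu^2\gamma_j,\qquad \Gamma_k(j\pm k)\to\mu^2\gamma_j.$$

By (4.3), the indices farther than $L$ from $\{0,k,-k\}$ contribute at most $4\sum_{|j|>L}|\gamma_j|$. Therefore, using (4.1),

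$$\lim_{k\to\infty}\sum_j\Gamma_k(j)=\sum_j\gamma_j^2+4\mu^2\sum_j\gamma_j\ge\gamma_0^2.$$

As $\omega$ concentrates at a median of $F$, $\gamma_0$ tends to $1/4$. □

## 5. Conclusion

For stationary NSD sequences with a continuous marginal and bandwidths tending to zero, the fastest uniform rate of the lagged estimator in mean square is $1/n$, up to logarithms. A single sequence attains it at every lag not divisible by a prescribed $m\ge2$. A stationary NA sequence can improve on $n^{-1/2}$ at only finitely many lags, so this estimator separates the two dependence notions.

Three questions are not settled here: the best power of the logarithm, whether one NSD sequence can attain the rate at all lags, and the best NA rate at a single fixed lag.
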